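# LEARNING WHAT TO RELEASE: THE SAMPLE COMPLEXITY OF LEAST PRIVILEGE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A predictor respects least privilege if its output reveals little beyond the true class probabilities. Earlier work found the cost of enforcing this property by randomizing a given forecast with worst-case errors. It left open whether better training could avoid the cost. We determine the cost over all learning algorithms and all representations. In every regular parametric model, with any fixed number of classes, the local minimax value of the larger of log-loss regret and excess disclosure after $n$ examples is $(C+o(1))n^{-1/3}$. We identify $C$ and the models in which it vanishes. In a Gaussian softmax model with $d$ weights and $k$ classes, regret $r$ and disclosure $\delta$ require $\Theta(dk/(r\delta^2))$ examples, although $O(d/r)$ suffice for prediction alone. With $o(dk)$ examples, no method asymptotically improves on releasing the full forecast with probability $\delta$ and nothing otherwise. Consequently, a family with one real parameter can be learnable at rate $1/n$ and yet not learnable with least privilege.

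## 1 INTRODUCTION

A hospital trains a risk model and sends its output for each new patient to a collaborator. Two patients with the same true risk should produce indistinguishable outputs, since any difference between them is information that the task does not need. The hospital, however, does not know which patients have the same true risk. It has to learn this from a finite sample.

Anonymous (2027) measures the unneeded information by *excess disclosure*, the gain in a bounded decision problem from seeing the output in place of the true probabilities. For a binary forecast with regret at most $\epsilon$, that paper shows that randomization can bring both regret and disclosure down to about $(\epsilon/12)^{1/3}$, and no further in the worst case. Its lower bound lets an adversary choose the forecast errors, and lets the mechanism see only the forecast.

A data holder has much more freedom. It chooses the architecture and the objective, can train against adversaries, and can make the release depend on the whole record and training set. This freedom matters: on a finite record space, we show that it removes the cube root altogether. The question behind least-privilege learning is therefore still unanswered. Is excess disclosure a defect of particular training methods, or does learning from finite data force it?

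We show that finite data force it, and we determine by how much. In regular parametric models with continuous records, the best balance between regret and disclosure is $(C+o(1))n^{-1/3}$. The constant measures how far estimation error separates records whose true probabilities agree. The lower bound covers every learner, including one that knows the distribution of records.

The number of classes imposes a second cost, which has no counterpart in ordinary prediction. In a softmax model whose classes share one weight vector, the sample size needed for prediction does not grow with the number of classes. Least privilege multiplies it by $k/\delta^2$. Far below this sample size, the fraction of the possible prediction gain that a release delivers is asymptotically at most its disclosure, even when the weights have been estimated almost perfectly.

## 2 Learning and disclosure

### 2.1 Models, learners, and releases

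A record $X$ has a known distribution. Its label $Y\in\{1,\dots,k\}$ has conditional law $Q^\star=q_\theta(X)$, called the *posterior*, where $\theta$ is unknown. Let $D$ consist of $n$ independent labeled records and an independent random seed.

A *learner* maps $D$ measurably to a channel $K$ and a decoder $\widehat Q$, both public. For a fresh record, the holder releases $R\sim K(\cdot\mid X)$ and the recipient predicts $\widehat Q(R)$. The release may take values in any standard Borel space, so embeddings, logits, and randomized forecasts are all allowed. Its regret is

$$U_\theta(K)=\mathbb E\,D_{\rm KL}\big(q_\theta(X)\,\|\,\widehat Q(R)\big).$$

### 2.2 Disclosure of a learned release

For an attribute $S$ and a payoff $u\in[0,1]$, let $V_u(S;Z)=\sup_g\mathbb E\,u(S,g(Z))$. Following Anonymous (2027), define

$$L_\theta(K)=\sup_{S,u}\big[V_u(S;R)-V_u(S;q_\theta(X))\big]_+ ,$$

where $S$ is conditionally independent of $R$ given $X$. We write $\bar U_\theta$ and $\bar L_\theta$ for the expectations over $D$. Our proofs bound $L_\theta$ above and below by measurable quantities, so $\bar L_\theta$ may be read as an outer expectation.

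One decision problem is especially concrete. In the *matching game*, two records are drawn independently given a common value of the posterior. The recipient sees both records and a release generated from one of them, and guesses which one. The lower bounds of Theorems 2 and 3 also hold, up to a factor of two, for accuracy above $1/2$ in this game (Lemma A1).

### 2.3 Learning can beat the cube root

**Proposition 1 (Finite record spaces).** *Fix a distribution on a finite record space, and let the posterior be any function into a fixed compact subset of the open simplex. Some learner has $\bar U=O((\log n)/n)$ and $\bar L=O(1/n)$, uniformly over posteriors.*

*Proof.* By Hoeffding's inequality, with probability at least $1-1/n$ the empirical class frequencies of every record of positive mass are within $\eta_n=O(\sqrt{(\log n)/n})$ of its posterior. Join two records when their frequencies are within $2\eta_n$, and release the connected component. Decode it as the point of the compact set nearest to one member's frequencies. On the good event, records with equal posteriors are joined. The release is then a function of the posterior, so $L=0$, and its regret is $O(\eta_n^2)$. On the other event both costs are bounded. ∎

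Lower bounds for randomizing a given forecast therefore do not transfer to learners.

## 3 Sharp limits in regular models

### 3.1 The local minimax value

Identify the simplex with its first $k-1$ coordinates. Let $F_t$ be the quadratic form $z^\top F_tz=\sum_{j=1}^kz_j^2/t_j$, where $z_k=-\sum_{j<k}z_j$. Fix $\theta_0\in\mathbb R^d$ and put

$$T=q_{\theta_0}(X),\qquad A(x)=\partial_\theta q_\theta(x)\big|_{\theta=\theta_0},\qquad I=\mathbb E\big[A(X)^\top F_TA(X)\big].$$

We call the model *regular* at $\theta_0$ if three conditions hold:

1. $X$ has a positive $C^1$ density on a bounded open Euclidean set $\mathcal X$.
2. The map $(\theta,x)\mapsto q_\theta(x)$ is $C^3$ near $\{\theta_0\}\times\overline{\mathcal X}$, with values in the open simplex.
3. The derivative $\partial_xq_{\theta_0}$ has rank $k-1$ almost everywhere, and the Fisher information $I$ is invertible.

A small parameter error $h$ moves the forecast at $x$ by about $A(x)h$. Movement shared by all records with posterior $t$ reveals nothing. We measure the remaining movement in direction $v$ by the seminorms

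$$\varphi_{t,h}(v)=\min_{c\in\mathbb R}\mathbb E\big[\,|v^\top A(X)h-c|\ \big|\ T=t\big],\qquad \varphi_t(v)=\mathbb E_{H\sim N(0,I^{-1})}\,\varphi_{t,H}(v).$$

For a probability density $f$ on $\mathbb R^{k-1}$, define

$$\alpha_t(f)=\tfrac12\int z^\top F_tz\,f(z)\,dz,\qquad \beta_t(f)=\tfrac12\int\varphi_t(\nabla f(z))\,dz .$$

With the infimum over smooth, compactly supported densities, set

$$\kappa(t)=\inf_f\alpha_t(f)\beta_t(f)^2,\qquad C=\mathbb E\big[\kappa(T)^{1/3}\big]. \tag{1}$$

**Theorem 2 (Sharp tradeoff over all learners).** *Let the model be regular at $\theta_0$, and let $\rho_n\to0$ with $\sqrt n\rho_n\to\infty$. For every $\lambda>0$,*

$$\inf_{\rm learners}\ \sup_{|\theta-\theta_0|\le\rho_n}\max\{\bar U_\theta,\lambda\bar L_\theta\}=\big(\lambda^{2/3}C+o(1)\big)\,n^{-1/3}. \tag{2}$$

*The constant $C$ is zero if and only if $A(X)$ is almost surely a function of $T$. For binary labels,*

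$$C=\mathbb E\left[\left(\frac{\varphi_T(1)^2}{24\,T(1-T)}\right)^{1/3}\right]. \tag{3}$$

Varying $\lambda$ traces the frontier $n\bar U\bar L^2=C^3$. As an example, take logistic regression with $X$ uniform on a ball, $d\ge2$, and $\theta_0\ne0$. Here $A(X)=T(1-T)X^\top$ is not a function of $T$, so no learner improves on the rate $n^{-1/3}$.

### 3.2 Noise adapted to the estimation error

The optimal learner fits maximum likelihood and adds noise of scale $a=n^{-1/6}$ to the forecast. Near posterior $t$, it uses a density $f$ that nearly attains $\kappa(t)$. The noise costs $a^2\alpha_t(f)$ in regret.

Estimation error changes the rescaled output density by about $-a^2\nabla f(z)^\top A(X)H$. A recipient who knows the posterior can reproduce the conditional median of this change, separately at each $z$. These medians integrate to zero when $f$ is even, so they define a valid simulated release. What remains costs $a^2\beta_t(f)$ in total variation. This develops the median centering that Anonymous (2027) uses for scalar forecasts. Appendix A.3 gives the construction.

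For binary labels, inserting the maximum-likelihood regret $\epsilon\sim d/(2n)$ into the worst-case formula gives the constant $(d/24)^{1/3}$. Taking $c=0$ in the definition of $\varphi$ and applying Jensen's inequality gives $C\le(2/\pi)^{1/3}(d/24)^{1/3}$. The learning constant is thus always strictly smaller.

### 3.3 Why no training method does better

Given the data, the parameters $\hat\theta+h/\sqrt n$ and $\hat\theta-h/\sqrt n$ are about equally plausible. A release with small disclosure must be nearly constant on the level sets of both posteriors. The two families of level sets cross at a small angle, so the release must also vary slowly across level sets. That limits its accuracy.

An arbitrary channel has no derivative with which to express this argument. We instead construct a smooth payoff for each of the two parameters, chosen so that the posterior is useless for it. When the payoffs are added, their leading terms cancel. The next term tests the derivative of the distribution of the prediction error. In the limit these tests recover exactly the functional $\beta_t$ (Appendix A.4).

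## 4 Many classes

### 4.1 The sample complexity of softmax prediction

Let $X\in\mathbb R^{k\times d}$ have independent standard Gaussian entries, with row $X_j$ describing class $j$. For an unknown unit vector $\theta\in\mathbb R^d$, let

$$q_\theta(X)=\operatorname{sm}(X\theta),\qquad \operatorname{sm}(z)_j=e^{z_j}\Big/\sum_ie^{z_i}. \tag{4}$$

This is a linear softmax classifier with shared weights, as used to choose among $k$ candidates. Normalizing the average of the chosen rows gives regret $O(d/n)$, uniformly in $k$ (Appendix A.5).

**Theorem 3 (Sample complexity).** *There are universal constants $r_0,\delta_0>0$ such that, for all $d,k\ge2$, $0<r\le r_0$, and $0<\delta\le\delta_0$, the least $n$ at which some learner has $\bar U_\theta\le r$ and $\bar L_\theta\le\delta$ for every $\theta$ in model (4) is, up to universal constant factors,*

$$\frac{dk}{r\,\delta^2}. \tag{5}$$

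Gaussian noise on the fitted logits attains (5). The sampled counts of Anonymous (2027) attain it too, so the theorem shows that they are order-optimal among all representations in all four parameters.

For the lower bound, two parameters at angle of order $\sqrt{d/n}$ remain plausible after training. A release that is safe for both is insensitive to rotating the logits by this angle toward independent noise. Regret $r$, however, requires locating a constant fraction of $\lfloor k/2\rfloor$ logit differences to precision $O(\sqrt r)$. An uncertainty inequality then forces the square root of the channel to have substantial weight above Hermite degree of order $k/r$. Such a channel changes by order $\sqrt{d/n}\sqrt{k/r}$ under the rotation, until the change is a constant (Appendix A.7).

### 4.2 All or nothing below the threshold

As $k\to\infty$, the uniform forecast has regret tending to $1/2$. Releasing a perfect forecast with probability $\delta$, and nothing otherwise, therefore gives regret about $(1-\delta)/2$ and disclosure at most $\delta$.

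**Theorem 4 (All or nothing).** *In model (4), let $k\to\infty$, with $d=d_k\ge2$ and $n=o(dk)$. For every $\delta\in[0,1]$, learners with $\sup_\theta\bar L_\theta\le\delta$ satisfy*

$$\sup_\theta\bar U_\theta\ge\frac{1-\delta}{2}-o(1). \tag{6}$$

*If also $n/d\to\infty$, releasing the fitted forecast with probability $\delta$ attains this bound.*

Thus vanishing regret forces disclosure to tend to one, its largest possible value. The reason is that a release can safely carry only about $n/d$ nats about its record, while any constant improvement on the uniform forecast takes order $k$ nats (Appendix A.8).

**Corollary 5 (Learnable, but not with least privilege).** *Take $d=2$, so that the only unknown is an angle. One learner has regret $O(1/n)$ uniformly over $k$ and $\theta$. For every $n$, every learner has $\sup_{k,\theta}\max\{\bar U_\theta,\bar L_\theta\}\ge1/3$.*

*Proof.* The first claim is the bound in Section 4.1. For the second, fix $n$ and apply (6) with $\delta=1/3$. ∎

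## 5 Related work

**Least privilege.** The disclosure criterion, the simulation argument for upper bounds, and the cube root for a given forecast are due to Anonymous (2027). Song & Shmatikov (2020) suggested from experiments that learning unintended attributes may be intrinsic. Stadler et al. (2024) prove a population tradeoff that takes the label as the baseline. Against the posterior baseline, a holder who knows the population faces no tradeoff, so our bounds isolate the cost of learning. Sevetlidis (2026) characterizes minimal representations at the population level and names a finite-sample theory as an open direction.

**Statistical costs of privacy and stability.** Kaleem (2026) bounds the sample size of linear erasers for one specified attribute. Kumar & Kargaran (2026) give minimax rates for learning locally private predictors on finite sets. Brown et al. (2021) show that accurate models can be forced to memorize training records, whereas our bounds concern fresh records. Replicability also has inverse-square costs (Hopkins et al., 2025; Zhang, 2026) and dimension factors of isoperimetric origin (Hopkins et al., 2024). It compares two training runs. Our criterion compares two records within one run, and Proposition 1 shows that it need not have an inverse-square cost.

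**Common randomness and noise.** Our softmax bounds treat a safe release as randomness common to two plausible posteriors. Limits on common randomness go back to Gács & Körner (1973), and Bogdanov & Mossel (2011) derive such limits from hypercontractivity. We use the subadditivity of Gaussian rotation sensitivity from Kindler et al. (2018). The passage from local likelihood ratios to a minimax bound follows the Hájek–Le Cam method (van der Vaart, 1998). Uniform noise, which yields (3), is also optimal in the scalar problems of Geng et al. (2019) and Anonymous (2027).

## 6 Discussion

The lower bounds hold under favorable conditions: the model is correct, the record distribution is known, computation is unlimited, and only one release is made. The upper bounds also assume a correct model, so they do not certify a system fitted to an unknown clinical population.

Theorem 2 is local and keeps $d$ and $k$ fixed. Theorems 3 and 4 allow both to grow, but concern one Gaussian model. We do not determine nonparametric rates. All of the results protect every attribute against a recipient who knows the fitted channel. Protecting a few named attributes, or keeping the channel secret, may cost less.

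## 7 Conclusion

Least privilege requires learning which records have equal class probabilities, and this is harder than predicting their labels. In regular models, the cost over all learners has order $n^{-1/3}$ with the constant in (1). In softmax prediction, the required sample size also grows linearly with the number of classes. When that number is unbounded, even one unknown parameter can make least-privilege learning impossible.

## REFERENCES

Anonymous. Releasing predicted probabilities: Sharp limits on excess disclosure. Under review at ICLR, 2027.

A. Bogdanov and E. Mossel. On extracting common random bits from correlated sources. *IEEE Transactions on Information Theory*, 2011.

G. Brown, M. Bun, V. Feldman, A. Smith, and K. Talwar. When is memorization of irrelevant training data necessary for high-accuracy learning? *STOC*, 2021.

P. Gács and J. Körner. Common information is far less than mutual information. *Problems of Control and Information Theory*, 1973.

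Q. Geng, W. Ding, R. Guo, and S. Kumar. Optimal noise-adding mechanism in additive differential privacy. *AISTATS*, 2019.

M. Hopkins, R. Impagliazzo, D. Kane, S. Liu, and C. Ye. Replicability in high dimensional statistics. *FOCS*, 2024.

M. Hopkins, R. Impagliazzo, and C. Ye. Approximate replicability in learning. arXiv:2510.20200, 2025.

A. Kaleem. How many labels does concept erasure need? A lower bound for prior-free erasers and the price of a dictionary prior. arXiv:2612.27328, 2026.

G. Kindler, N. Kirshner, and R. O'Donnell. Gaussian noise sensitivity and Fourier tails. *Israel Journal of Mathematics*, 2018.

M. Kumar and S. Kargaran. Optimal private learning and prediction from representations. arXiv:2612.17990, 2026.

E. Nelson. The free Markoff field. *Journal of Functional Analysis*, 1973.

V. Sevetlidis. Bayes-sufficient representations in supervised learning. arXiv:2606.04045, 2026.

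C. Song and V. Shmatikov. Overlearning reveals sensitive attributes. *ICLR*, 2020.

T. Stadler, B. Kulynych, M. Gastpar, N. Papernot, and C. Troncoso. The fundamental limits of least-privilege learning. *ICML*, 2024.

A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

G. Zhang. The optimal sample complexity of pointwise replicable agnostic learning. arXiv:2610.25062, 2026.

## A Proofs

### A.1 Simulators and witnesses

Call a channel *finite* if it has finitely many outputs, each a strictly positive probability vector $p$ that is its own decoded forecast. Write $K_p(x)$ for the probability of output $p$, and define

$$W_\theta(K)=\tfrac12\sum_p\inf_g\mathbb E\,|K_p(X)-g(q_\theta(X))|.$$

The infimum is attained by a conditional median. It can also be taken over a fixed countable dense set of continuous functions, so $W$ is jointly measurable in $\theta$ and $D$.

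A *witness* at $\theta$ is a function $\psi(x,p)\in[-1,1]$ with $\mathbb E[\psi(X,p)\mid q_\theta(X)]=0$ for every $p$. The *median sign* of a bounded variable $V$ given $Q$ is $\sigma=\operatorname{sign}(V-\operatorname{med}(V\mid Q))$, with its value on ties chosen in $[-1,1]$, as a function of $Q$, to make $\mathbb E[\sigma\mid Q]=0$. It satisfies $\mathbb E\sigma V=\mathbb E|V-\operatorname{med}(V\mid Q)|$.

**Lemma A1.**

*(a) For every kernel $G$, $L_\theta(K)\le\mathbb E\,{\rm TV}\big(K(\cdot\mid X),G(\cdot\mid q_\theta(X))\big)$.*

*(b) For every $\eta>0$, a fixed rounding of the decoded forecast gives a finite channel, raises regret by at most $\eta$, and does not raise disclosure.*

*(c) For finite $K$, $W_\theta(K)=\max_\psi\frac12\mathbb E\psi(X,R)\le L_\theta(K)$, where $\psi$ ranges over witnesses. The optimal accuracy in the matching game is at least $1/2+W_\theta(K)/2$.*

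*Proof.* (a) A recipient with the posterior can sample from $G$ and apply any rule designed for $R$. The expected payoff changes by at most the stated total variation.

(b) Round $p$ to the probability vector proportional to $(\lfloor Np_j\rfloor+1)_j$. Its entries are at least $Np_j/(N+k)$, so regret rises by at most $\log(1+k/N)$. Post-processing cannot raise $V_u$.

(c) For every witness and all functions $g_p$,

$$\mathbb E\psi(X,R)=\sum_p\mathbb E\big[\psi(X,p)\,(K_p(X)-g_p(q_\theta(X)))\big].$$

Hence $\mathbb E\psi(X,R)\le2W_\theta$, with equality for the median signs of the $K_p(X)$. Take $S=X$ and $u=(1+\psi)/2$. Every rule based on the posterior earns $1/2$, while the action $R$ earns $1/2+W_\theta$.

In the matching game with records $X,X'$, the optimal accuracy is $\frac12+\frac14\sum_p\mathbb E|K_p(X)-K_p(X')|$. Conditioning on $X'$ shows that the sum is at least $2W_\theta$. ∎

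### A.2 The constant in Theorem 2

We prove the theorem for $\lambda=1$. For general $\lambda$, multiply $L$, $W$, and $\varphi$ by $\lambda$ throughout, which multiplies $\kappa$ by $\lambda^2$. After a linear change of parameter, $I$ is the identity. The neighborhoods become ellipsoids, which lie between balls whose radii satisfy the same hypotheses.

Let $\nu$ denote the standard Gaussian law on $\mathbb R^d$ and its density. Put

$$s=n^{-1/2},\qquad a=n^{-1/6},\qquad\text{so that}\quad s/a=a^2=n^{-1/3}.$$

Dilating $f$ by a factor $b$ multiplies $\alpha_t$ by $b^2$ and $\beta_t$ by $1/b$. Therefore

$$\inf_f\{\alpha_t(f)+2\beta_t(f)\}=3\kappa(t)^{1/3}. \tag{7}$$

Even densities suffice in (7), because symmetrization preserves $\alpha_t$ and cannot increase $\beta_t$. Smooth cutoffs show that the infimum is also unchanged if we admit all smooth densities with finite second moment and integrable gradient. Both functionals are continuous in the separable norm $\int(|z|^2|f|+|\nabla f|)$, uniformly over the range of $T$. Thus one countable family of even densities gives (7) for all $t$, and $\kappa$ is measurable.

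A smooth, compactly supported density $g$ on the line has $\int|g'|\ge2\|g\|_\infty$ and $\int y^2g\ge1/(12\|g\|_\infty^2)$. Hence

$$\Big(\int y^2g\Big)\Big(\int|g'|\Big)^2\ge\frac13, \tag{8}$$

and smoothed uniform densities approach equality. For $k=2$, we have $F_t=1/(t(1-t))$, and (3) follows.

If $A(X)$ is a function of $T$, then $\varphi_T=0$ and $C=0$. Otherwise, for a set of $t$ of positive probability, some $v^\top A(X)$ is nonconstant given $T=t$. Then $v^\top A(X)h$ is nonconstant for almost every $h$, so $\varphi_t$ is a nonzero seminorm. It therefore dominates $|w^\top\cdot\,|$ for some $w\ne0$. Applying (8) to the marginal of $f$ in direction $w$ gives $\kappa(t)>0$, and so $C>0$.

### A.3 Upper bound in Theorem 2

**Choice of noise.** Fix $\eta>0$. By (7) and dominated convergence, there are even, smooth, compactly supported densities $f_1,\dots,f_J$ with $\mathbb E\min_j(\alpha_T+2\beta_T)(f_j)\le3C+\eta$. Approximate the indicators of the minimizing index, in $L^1$ under the law of $T$, by smooth weights $w_j\ge0$ that sum to one. We can arrange that

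$$\bar\alpha=\mathbb E\sum_jw_j(T)\alpha_T(f_j),\qquad\bar\beta=\mathbb E\sum_jw_j(T)\beta_T(f_j)$$

satisfy $\bar\alpha+2\bar\beta\le3(C+\eta)$. Then $\bar\alpha\bar\beta^2\le(C+\eta)^3$. After a common dilation of the densities, $\bar\alpha=C+\eta$ and $\bar\beta\le C+\eta$.

**Estimator.** Let $\hat\theta$ maximize the likelihood over $|\theta-\theta_0|\le2\rho_n$. It suffices to bound the costs along an arbitrary sequence of true parameters with $|\theta_n-\theta_0|\le\rho_n$. Put $H_n=(\hat\theta-\theta_n)/s$.

The log likelihood of one example has three bounded derivatives. Outside an event of exponentially small probability, the average negative log likelihood therefore has Hessian at least $I/2$ on the ball. In that case $|\hat\theta-\theta_n|$ is at most twice the norm of the average score at $\theta_n$. This gives $\mathbb E|H_n|^2=O(1)$, so the maximizer is interior with probability tending to one. Taylor expansion and the central limit theorem give $H_n\Rightarrow\nu$.

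**Release and regret.** With $\hat q=q_{\hat\theta}(X)$, draw $j$ with probability $w_j(\hat q)$ and draw $Z\sim f_j$. Release $(j,\hat q+aZ)$ and decode by the second component, which lies in the open simplex for large $n$. It differs from $Q=q_{\theta_n}(X)$ by $aZ+O(s|H_n|)$, and this difference is uniformly $o(1)$. The quadratic expansion of relative entropy gives $a^{-2}\bar U_{\theta_n}\to\bar\alpha$.

**Disclosure.** Condition on $H_n=h$, and write the second component as $Q+az$. The density of $(j,z)$ given $X$ is

$$w_j(\hat q)\,f_j\Big(z-\frac{\hat q-Q}{a}\Big)=w_j(Q)\big[f_j(z)-a^2\nabla f_j(z)^\top A(X)h\big]+e_j(z). \tag{9}$$

Uniformly in $X$, the error satisfies $\|e_j\|_1=o(a^2)$ for bounded $h$ and $\|e_j\|_1=O(a^2|h|)$ for all $h$. Here we used $w_j(\hat q)-w_j(Q)=O(s|h|)$ and $s=o(a^2)$.

Let $m_j(t,z,h)$ be the midpoint of the median interval of $\nabla f_j(z)^\top A(X)h$ given $T=t$. It is odd in $z$ and vanishes where $f_j=0$. Approximate it within $\eta/J$ in $L^1(P_T\otimes dz\otimes\nu)$ by a continuous function $c_j$ that is odd in $z$ and has compact support within $\{(t,z,h):f_j(z)>0\}$. For large $n$,

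$$G(j,z\mid Q)=w_j(Q)\big[f_j(z)-a^2c_j(Q,z,h)\big]$$

is nonnegative. It has total mass one because $c_j$ is odd. Apply Lemma A1(a) with this simulator. By (9), the continuity of $c_j$, and the weak convergence and uniform integrability of $H_n$,

$$\limsup_n a^{-2}\bar L_{\theta_n}\le\tfrac12\,\mathbb E\sum_jw_j(T)\int\big|\nabla f_j(z)^\top A(X)H-c_j(T,z,H)\big|\,dz\le\bar\beta+\eta .$$

Letting $\eta\downarrow0$ proves the upper bound. ∎

### A.4 Lower bound in Theorem 2

Call a measurable $\sigma:\mathcal X\to[-1,1]$ *centered* if $\mathbb E[\sigma(X)\mid T]=0$. We first show that centering can be maintained as the parameter moves.

**Lemma A2.** *For every centered $\sigma$ and $\eta>0$, there are functions $\sigma_\theta:\mathcal X\to[-1,1]$, defined for $\theta$ near $\theta_0$, such that*

$$\mathbb E[\sigma_\theta(X)\mid q_\theta(X)]=0,\qquad\|\sigma_\theta-\sigma_{\theta'}\|_\infty=O(|\theta-\theta'|),\qquad\mathbb E|\sigma_{\theta_0}-\sigma|\le\eta .$$

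*Proof.* Let $\mathcal X_0$ be the open set of full measure on which $\partial_xq_{\theta_0}$ has full rank. For $g\in C_c^\infty(\mathcal X_0)$, the image of the signed measure $g\,dP_X$ under $q_\theta$ has a density $P_\theta g(t)$ that is bounded and Lipschitz in $(\theta,t)$, for $\theta$ near $\theta_0$. To see this, use a partition of unity to reduce to a region where $q_\theta(x)$ and some of the coordinates of $x$ form a chart. Changing variables gives a compactly supported $C^1$ integrand, and we integrate out those coordinates.

Take $\zeta,g\in C_c^\infty(\mathcal X_0)$ with $0\le\zeta\le1$ and $|g|\le1$. For $\varepsilon>0$, set

$$\sigma_\theta(x)=\zeta(x)\,\frac{g(x)P_\theta\zeta-P_\theta(\zeta g)}{P_\theta\zeta+|P_\theta(\zeta g)|+\varepsilon},$$

with the densities evaluated at $q_\theta(x)$. This function is bounded by one and is Lipschitz in $\theta$. The image of $\sigma_\theta\,dP_X$ under $q_\theta$ is zero, which is the required centering. As $\varepsilon\downarrow0$, the function $\sigma_{\theta_0}$ tends almost surely to

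$$\zeta\,\frac{g\,\mathbb E[\zeta\mid T]-\mathbb E[\zeta g\mid T]}{\mathbb E[\zeta\mid T]+|\mathbb E[\zeta g\mid T]|},$$

where $0/0=0$. Now let $\zeta\to1$ and $g\to\sigma$ in $L^1$. Then $\mathbb E[\zeta\mid T]\to1$ and $\mathbb E[\zeta g\mid T]\to0$ in $L^1$, so the last display tends to $\sigma$ in $L^1$. ∎

The next lemma concerns arbitrary channels and involves no training data. For $b>0$ and $H\sim\nu$, let $c_b=\mathbb E[|H|\mathbf 1\{|H|\le b\}]/\mathbb E|H|$. Then $c_b\le\nu(|h|\le b)$, and $c_b\to1$ as $b\to\infty$.

**Lemma A3.** *For all sequences $\theta_n\to\theta_0$ and all finite channels $K_n$,*

$$\liminf_n a^{-2}\int_{|h|\le b}(U_{\theta_n+sh}+2W_{\theta_n+sh})(K_n)\,\nu(dh)\ge3c_bC .$$

*Proof.* We may pass to a subsequence on which the expression converges to its lower limit, and assume that this limit is finite. There are then $|h_n|\le b$ such that $U$ and $W$ are $O(a^2)$ at $\theta_n'=\theta_n+sh_n$.

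*Step 1: the limiting error.* Put $Z_n=(q_{\theta_n}(X)-R)/a$. Pinsker's inequality at $\theta_n'$ gives $\mathbb E|Z_n|^2=O(1)$. Along a further subsequence, $(X,Z_n)\Rightarrow(X,Z)$ with $\mathbb E|Z|^2<\infty$. Since the law of $X$ is fixed, $\mathbb E[g(X)\chi(Z_n)]\to\mathbb E[g(X)\chi(Z)]$ for all bounded measurable $g$ and bounded continuous $\chi$.

Expand relative entropy where $Z_n$ lies in a compact set, use its nonnegativity elsewhere, and let the compact set grow. For each $h$, this gives

$$\liminf_n a^{-2}U_{\theta_n+sh}\ge\tfrac12\,\mathbb E\,Z^\top F_TZ. \tag{10}$$

*Step 2: $Z$ is independent of $X$ given $T$.* Take a centered $\sigma$, a family $\sigma_\theta$ from Lemma A2, and $\chi\in C_c^\infty$ with $|\chi|\le1$. Both functions

$$\pm\,\sigma_{\theta_n'}(x)\,\chi\big((q_{\theta_n'}(x)-p)/a\big)$$

are witnesses at $\theta'_n$. Since $W_{\theta_n'}\to0$, Lemma A1(c) gives $\mathbb E[\sigma_{\theta_0}(X)\chi(Z)]=0$. Letting $\eta\downarrow0$ gives $\mathbb E[\sigma(X)\chi(Z)]=0$. The choice $\sigma=\frac12(\mathbb E[\chi(Z)\mid X]-\mathbb E[\chi(Z)\mid T])$ shows that these two conditional expectations agree.

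*Step 3: opposite parameter errors.* Fix $h$ and write $\theta_\pm=\theta_n\pm sh$. Take finitely many centered $\sigma_j$, with families $\sigma_{j,\theta}$ from Lemma A2. Take nonnegative $\chi_j\in C_c^\infty$ with $\sum_j\chi_j\le1$. Then

$$\psi_\pm(x,p)=\pm\sum_j\sigma_{j,\theta_\pm}(x)\,\chi_j\big((q_{\theta_\pm}(x)-p)/a\big)$$

is a witness at $\theta_\pm$. At $(X,R)$, the argument of $\chi_j$ is $Z_n\pm a^2A(X)h+o(a^2)$, uniformly. Also $\|\sigma_{j,\theta_+}-\sigma_{j,\theta_-}\|_\infty=O(s)=o(a^2)$. Hence, uniformly,

$$(\psi_++\psi_-)(X,R)=2a^2\sum_j\sigma_{j,\theta_0}(X)\nabla\chi_j(Z_n)^\top A(X)h+o(a^2).$$

Take expectations, let $n\to\infty$, and then let the approximation error in Lemma A2 vanish. With $v_j(T)=\mathbb E[\nabla\chi_j(Z)\mid T]$, Lemma A1(c) and Step 2 give

$$\liminf_n a^{-2}(W_{\theta_+}+W_{\theta_-})\ge\sum_j\mathbb E\big[\sigma_j(X)\,v_j(T)^\top A(X)h\big].$$

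Choose $\sigma_j$ to be the median sign of $v_j(T)^\top A(X)h$ given $T$. The right side becomes $\sum_j\mathbb E\,\varphi_{T,h}(v_j(T))$.

*Step 4: recovering $\beta$.* Let $\omega$ be a smooth even density supported in the ball of radius $\varepsilon$, and put $f_t(z)=\mathbb E[\omega(z-Z)\mid T=t]$. For disjoint cubes $B_j$, take $\chi_j(y)=\int_{B_j}\omega(z-y)\,dz$. Then $v_j(t)=-\int_{B_j}\nabla f_t$.

Let the cubes become finer and exhaust the space. The cube averages of $\nabla f_t$ converge to $\nabla f_t$ in $L^1$, and $\|\nabla f_t\|_1\le\|\nabla\omega\|_1$. Dominated convergence yields

$$\liminf_n a^{-2}(W_{\theta_+}+W_{\theta_-})\ge\mathbb E\int\varphi_{T,h}(\nabla f_T)\,dz. \tag{11}$$

The seminorm $\varphi_{t,h}$ is homogeneous in $h$, and the length and direction of $H$ are independent. Thus $\int_{|h|\le b}\varphi_{t,h}\,\nu(dh)=c_b\varphi_t$. Moreover, $\mathbb E\alpha_T(f_T)=\frac12\mathbb EZ^\top F_TZ+O(\varepsilon^2)$.

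Integrate (10) and (11) over $|h|\le b$, using Fatou's lemma and the symmetry of $\nu$. By (7), the limit in the lemma is at least

$$c_b\,\mathbb E\big[\alpha_T(f_T)+2\beta_T(f_T)\big]-O(\varepsilon^2)\ge3c_bC-O(\varepsilon^2).$$

Let $\varepsilon\downarrow0$. ∎

**Completion of the proof.** By Lemma A1(b), we may assume that the learned channel $K_D$ is finite, at an added regret of $1/n$. Fix $B>b$, and note that $Bs\le\rho_n$ for large $n$. Let $\Delta_n$ be the sum of the scores at $\theta_0$, divided by $\sqrt n$. Under $\theta_0$ we have $\Delta_n\Rightarrow\nu$. By Taylor expansion, the likelihood ratio of $\theta_0+sh$ to $\theta_0$ is

$$\ell_n(h)=\exp\big(h^\top\Delta_n-|h|^2/2+o_P(1)\big)=(1+o_P(1))\,\frac{\nu(h-\Delta_n)}{\nu(\Delta_n)},$$

uniformly over $|h|\le B$. Write ${\rm vol}(B)$ for the volume of this ball. Since a maximum dominates an average,

$$3a^{-2}\sup_\theta\max\{\bar U_\theta,\bar L_\theta\}\ge\frac1{{\rm vol}(B)}\,\mathbb E_{\theta_0}\int_{|h|\le B}\ell_n(h)\,a^{-2}(U_{\theta_0+sh}+2W_{\theta_0+sh})(K_D)\,dh .$$

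Restrict to the event $|\Delta_n|\le B-b$ and to $|h-\Delta_n|\le b$. Lemma A3 holds for arbitrary sequences, so it holds uniformly over finite channels and over centers within $Bs$ of $\theta_0$. Apply it with center $\theta_0+s\Delta_n$. The right side has lower limit at least

$$\frac{3c_bC}{{\rm vol}(B)}\lim_n\mathbb E_{\theta_0}\frac{\mathbf 1\{|\Delta_n|\le B-b\}}{\nu(\Delta_n)}=3c_bC\,(1-b/B)^d .$$

Let $B\to\infty$ and then $b\to\infty$. This proves Theorem 2. ∎

### A.5 Upper bounds for the softmax model

From now on, $Z$ and $Z'$ are independent standard Gaussian vectors in $\mathbb R^k$, and $\operatorname{lse}(z)=\log\sum_je^{z_j}$. Gaussian integration by parts gives

$$\gamma_k:=\mathbb E\,Z^\top\operatorname{sm}(Z)=1-\mathbb E|\operatorname{sm}(Z)|^2,\qquad\mathbb E\sum_jZ_j^2\operatorname{sm}(Z)_j\le2 .$$

The second bound uses $\partial_j^2\operatorname{sm}_j\le\operatorname{sm}_j$. Each $\gamma_k$ lies in $(0,1]$, and $\gamma_k\to1$ by the law of large numbers. Hence $\inf_{k\ge2}\gamma_k>0$.

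We have $D_{\rm KL}(\operatorname{sm}(z)\|\operatorname{sm}(z'))=\operatorname{sm}(z)^\top(z-z')+\operatorname{lse}(z')-\operatorname{lse}(z)$. For unit vectors $\theta$ and $\theta'$, the logits $X\theta$ and $X\theta'$ have the same law, and $\mathbb E[X\theta'\mid X\theta]=(\theta^\top\theta')X\theta$. Jensen's inequality gives $\mathbb E\operatorname{lse}(z+\sigma Z')\le\operatorname{lse}(z)+\sigma^2/2$. For noise $Z'$ independent of $X$, it follows that

$$\mathbb E\,D_{\rm KL}\big(q_\theta(X)\,\|\operatorname{sm}(X\theta'+\sigma Z')\big)\le\tfrac12|\theta-\theta'|^2+\tfrac12\sigma^2. \tag{12}$$

The chosen row satisfies $\mathbb EX_Y=\gamma_k\theta$ and $\mathbb E|X_Y|^2\le d+1$. Let $\bar X$ be its average over the training set, and let $\hat\theta=\bar X/|\bar X|$. Since $|\hat\theta-\theta|\le2|\bar X-\gamma_k\theta|/\gamma_k$, we get $\mathbb E|\hat\theta-\theta|^2=O(d/n)$. With $\sigma=0$, (12) gives regret $O(d/n)$.

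Now release $\operatorname{sm}(X\hat\theta+\sqrt rZ')$. By (12), $\bar U_\theta\le r/2+O(d/n)$. The posterior determines $X\theta$ up to a common shift of its coordinates, so it suffices to simulate $\operatorname{sm}(X\theta+\sqrt rZ')$. Lemma A1(a) and Pinsker's inequality give

$$\bar L_\theta\le\frac{\mathbb E|X(\hat\theta-\theta)|}{2\sqrt r}=O\Big(\sqrt{\frac{dk}{nr}}\Big).$$

This proves the upper bound in Theorem 3.

The regret of the uniform forecast is $\gamma_k-\mathbb E\log(k^{-1}\sum_je^{Z_j})$. The variable $\log(k^{-1}\sum_je^{Z_j})-k^{-1}\sum_jZ_j$ is nonnegative and tends almost surely to $1/2$. By Fatou's lemma, this regret is at most $1/2+o(1)$. Release $q_{\hat\theta}(X)$ with probability $\delta$ and the uniform forecast otherwise. The regret is at most $(1-\delta)/2+O(d/n)+o(1)$, and a constant simulator shows that disclosure is at most $\delta$. This proves attainment in Theorem 4.

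### A.6 Two plausible parameters

Let $\tau=\frac12\min\{1,\sqrt{d/n}\}$. Draw $v$ uniformly from the ball of radius $\tau$ in $\mathbb R^{d-1}$, and set $\theta=(v,\sqrt{1-|v|^2})$. Generate $D$ under $\theta$, and let $\theta'$ be a conditionally independent copy of $\theta$ given $D$. Then $(\theta',D)$ has the same law as $(\theta,D)$, and $\theta^\top\theta'\ge1/2$. Both remaining lower bounds use this prior.

**Lemma A4.** *For $0<\varepsilon<1$, $\ \mathbb P(|\theta-\theta'|\le\varepsilon\tau)\le2/\log(1/\varepsilon)$.*

*Proof.* Compare each data distribution with the one at $v=0$. By (12) and data processing, $I(\theta;\theta')\le I(\theta;D)\le n\tau^2\le d/4$. Under the product of the marginals, the event has probability at most $\varepsilon^{d-1}$. Data processing for its indicator gives

$$\mathbb P(|\theta-\theta'|\le\varepsilon\tau)\,(d-1)\log(1/\varepsilon)\le d/4+\log2\le2(d-1).\qquad∎$$

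### A.7 Lower bound in Theorem 3

For a finite channel $G$ on $\mathbb R^k$, define

$$N_G(\vartheta)=\mathbb E\,{\rm TV}\big(G(\cdot\mid Z),\,G(\cdot\mid Z\cos\vartheta+Z'\sin\vartheta)\big).$$

Rotation invariance and the triangle inequality give $N_G(j\vartheta)\le jN_G(\vartheta)$ for positive integers $j$.

**Lemma A5.** *There are universal $c,r_1>0$ with the following property. If $R\sim G(\cdot\mid Z)$ and $\mathbb ED_{\rm KL}(\operatorname{sm}(Z)\|R)\le r\le r_1$, then*

$$N_G(\vartheta)\ge c\min\{1,\vartheta\sqrt{k/r}\}\qquad\text{for }0<\vartheta\le2\pi/3 .$$

*Proof. Step 1: accuracy locates many coordinates.* For $i\le m=\lfloor k/2\rfloor$, put

$$y_i(z)=\frac{z_{2i-1}-z_{2i}}{\sqrt2},\qquad\hat y_i(p)=\frac{\log(p_{2i-1}/p_{2i})}{\sqrt2}.$$

The $y_i$ are orthonormal coordinates. With $Q=\operatorname{sm}(Z)$, the chain rule and Pinsker's inequality give

$$D_{\rm KL}(Q\|p)\ge2\sum_{i\le m}(Q_{2i-1}+Q_{2i})\Big(\frac1{1+e^{\sqrt2y_i}}-\frac1{1+e^{\sqrt2\hat y_i}}\Big)^2 .$$

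Let $E_i$ be the event that $|Z_{2i-1}|\le2$, $|Z_{2i}|\le2$, and $\sum_je^{Z_j}\le20k$. It has probability at least $1-0.1-\sqrt e/20>3/4$. For $0<w\le1$, the $i$th term above is at least $c_1w^2/m$ on $E_i\cap\{|y_i-\hat y_i|>w\}$, where $c_1>0$ is universal.

Take $w=2\sqrt{r/c_1}$, and choose $r_1$ so that $w^2\le1/512$. Let $V(z,p)$ be the fraction of indices with $|y_i(z)-\hat y_i(p)|\le w$. Then

$$\mathbb E\,V(Z,R)\ge3/4-1/4=1/2. \tag{13}$$

*Step 2: polynomials of low degree cannot be so localized.* Let $\phi$ be the standard normal density, and let $\|\cdot\|$ be the Gaussian $L^2$ norm. For a polynomial $f$ of one variable, put $g=f\sqrt\phi$. Integration by parts gives $\int g'^2\le\|f'\|^2+\|f\|^2/2$. Since $\sup g^2\le(\int g^2\int g'^2)^{1/2}$, the integral of $f^2\phi$ over any interval of length $2w$ is at most $2w\|f\|(\|f'\|^2+\|f\|^2/2)^{1/2}$.

Now let $f$ be a polynomial on $\mathbb R^k$ of degree at most $J=m/(512w^2)\ge1$. Its Hermite expansion gives $\sum_i\|\partial_{y_i}f\|^2\le J\|f\|^2$. Apply the interval bound along each $y_i$, integrate over the other coordinates, and average over $i$. By Cauchy–Schwarz, for every $p$,

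$$\mathbb E\big[V(Z,p)f(Z)^2\big]\le2w\sqrt{J/m+1/2}\;\|f\|^2\le\|f\|^2/8. \tag{14}$$

*Step 3: high degree implies sensitivity.* Put $\xi_p=\sqrt{G_p}$, so that $\sum_p\|\xi_p\|^2=1$. Let $e_j$ be the total squared norm of the degree-$j$ Hermite components of the $\xi_p$. Split each $\xi_p$ at degree $J$. Since $V\le1$, (13), (14), and the triangle inequality give

$$\frac1{\sqrt2}\le\Big(\sum_p\mathbb E\big[V(Z,p)\,\xi_p(Z)^2\big]\Big)^{1/2}\le\frac1{\sqrt8}+\Big(\sum_{j>J}e_j\Big)^{1/2}.$$

Thus $\sum_{j>J}e_j\ge1/8$. Using $\min(x,y)\le\sqrt{xy}$ and the Hermite expansion of Gaussian correlation,

$$N_G(\vartheta)\ge1-\sum_je_j\cos^j\vartheta\ge\tfrac18\big(1-e^{-J\sin^2\vartheta/2}\big).$$

For $J^{-1/2}\le\vartheta\le2\pi/3$, we have $\sin\vartheta\ge0.4\,\vartheta$, so this is at least a universal $c_2>0$. For smaller $\vartheta$, let $j=\lceil1/(\vartheta\sqrt J)\rceil$. Then $J^{-1/2}\le j\vartheta\le2J^{-1/2}\le2$, and subadditivity gives $N_G(\vartheta)\ge c_2\vartheta\sqrt J/2$. Finally, $J$ is at least a universal multiple of $k/r$. ∎

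**Completion of the proof.** Suppose a learner meets the targets $r$ and $\delta$. By Lemma A1, we may assume that its channel $K$ is finite, with $\mathbb EU_\theta\le2r$ and $\mathbb EW_\theta\le\delta$ under the prior. By Markov's inequality and Lemma A4, the following hold together with probability at least $3/8$:

$$U_\theta\le16r,\qquad W_\theta\le8\delta,\qquad W_{\theta'}\le8\delta,\qquad|\theta-\theta'|>e^{-8}\tau .$$

Fix such a triple $(D,\theta,\theta')$. The angle $\vartheta$ between $\theta$ and $\theta'$ lies in $[e^{-8}\tau,\pi/3]$.

Let $\Pi_\theta$ denote conditional expectation given $X\theta$. Define channels on $\mathbb R^k$ by $G_p(X\theta)=\Pi_\theta K_p$ and $G'_p(X\theta')=\Pi_{\theta'}K_p$. The regret of $G$ equals $U_\theta$. The operator $\Pi_\theta$ contracts $L^1$ and fixes functions of $q_\theta(X)$, so $\frac12\sum_p\|K_p-\Pi_\theta K_p\|_1\le2W_\theta$. The same holds for $\theta'$. Therefore

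$$\mathbb E\,{\rm TV}\big(G(\cdot\mid X\theta),G'(\cdot\mid X\theta')\big)\le32\delta .$$

Let $\theta''=2(\theta^\top\theta')\theta'-\theta$. The pair $(X\theta'',X\theta')$ has the same law as $(X\theta,X\theta')$, and $\theta''$ is at angle $2\vartheta$ from $\theta$. The triangle inequality gives $N_G(2\vartheta)\le64\delta$.

Take $r_0\le r_1/16$ and $\delta_0<c/64$. Lemma A5 then gives $\tau=O(\delta\sqrt{r/k})$. For small enough $r_0$ and $\delta_0$, this forces $\tau<1/2$, so $\tau=\frac12\sqrt{d/n}$. Hence $n=\Omega(dk/(r\delta^2))$. ∎

### A.8 Lower bound in Theorem 4

We use the hypercontractive inequality of Nelson (1973) in the following form. If $Z_1,Z_2$ are jointly Gaussian standard vectors whose cross-covariance is $\varrho\in[0,1]$ times the identity, then $\mathbb E[f(Z_1)g(Z_2)]\le\|f\|_{1+\varrho}\|g\|_{1+\varrho}$.

For a finite channel and $\Lambda>0$, let $E_p=\{x:K_p(x)>e^\Lambda\,\mathbb E_XK_p(X)\}$. The event $X\in E_R$ says that the information density between record and release exceeds $\Lambda$ nats. By Markov's inequality, $P_X(E_p)\le e^{-\Lambda}$.

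**Lemma A6.** *Under the prior of Appendix A.6, every learner with finite channels satisfies*

$$\mathbb EL_\theta\ge\mathbb P(X\in E_R)-2\omega^{1/6},\qquad\text{where }\ \omega=\mathbb E\,e^{-\Lambda|\theta-\theta'|^2/4}.$$

*Proof.* First fix $\theta$ and $D$. Put $\xi_p=\sqrt{K_p}\,\mathbf 1_{E_p}$ and $\Omega=\sum_p\|\Pi_\theta\xi_p\|_2^2$. For $M>0$, take $S=X$ and the payoff $u(x,p)=\mathbf 1\{K_p(x)>M\,\Pi_\theta K_p(x)\}$. By the conditional Markov inequality, every rule based on the posterior earns at most $1/M$. For the action $R$, Cauchy–Schwarz gives

$$\mathbb P\big(X\in E_R,\ u(X,R)=0\mid\theta,D\big)\le\sqrt M\sum_p\big\langle\xi_p,\sqrt{\Pi_\theta K_p}\big\rangle=\sqrt M\sum_p\big\langle\Pi_\theta\xi_p,\sqrt{\Pi_\theta K_p}\big\rangle\le\sqrt{M\Omega}.$$

Averaging over $\theta$ and $D$,

$$\mathbb EL_\theta\ge\mathbb P(X\in E_R)-1/M-\sqrt{M\,\mathbb E\Omega}. \tag{15}$$

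The functions $\xi_p$ depend only on $D$, and $\sum_p\|\xi_p\|_2^2\le1$. Let $\bar\Pi=\mathbb E[\Pi_\theta\mid D]$. Then

$$\mathbb E[\Omega\mid D]^2=\Big(\sum_p\langle\xi_p,\bar\Pi\xi_p\rangle\Big)^2\le\sum_p\|\bar\Pi\xi_p\|_2^2=\mathbb E\Big[\sum_p\langle\Pi_\theta\xi_p,\Pi_{\theta'}\xi_p\rangle\ \Big|\ D\Big].$$

Put $\varrho=\theta^\top\theta'$. Hypercontractivity, the contraction property of conditional expectation, and Hölder's inequality give

$$\langle\Pi_\theta\xi_p,\Pi_{\theta'}\xi_p\rangle\le\|\xi_p\|_{1+\varrho}^2\le P_X(E_p)^{\frac{1-\varrho}{1+\varrho}}\,\|\xi_p\|_2^2\le e^{-\Lambda|\theta-\theta'|^2/4}\,\|\xi_p\|_2^2 .$$

Thus $\mathbb E\Omega\le\sqrt\omega$. Take $M=\omega^{-1/6}$ in (15). ∎

The last lemma shows that a fixed forecast is useful for only an exponentially small share of typical records.

**Lemma A7.** *For each $\eta>0$, there are $c_\eta>0$ and sets $\mathcal T_k\subset\mathbb R^k$ with $\mathbb P(Z\in\mathcal T_k)\to1$ such that every probability vector $p$ satisfies*

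$$\mathbb P\big(Z\in\mathcal T_k,\ D_{\rm KL}(\operatorname{sm}(Z)\|p)<1/2-\eta\big)\le e^{-c_\eta k}.$$

*Proof.* Let $\zeta$ clip its argument to $[-M,M]$. For a standard normal scalar $Z_1$, put $m_1=\mathbb E\zeta(Z_1+1)$ and $m_2=\mathbb Ee^{\zeta(Z_1)}\ge1$. Choose $M$ so large that $m_1-\log m_2\ge1/2-\eta/4$.

With $Q=\operatorname{sm}(z)$, define $\mathcal T_k$ by the conditions $k\sum_jQ_j^2\le3$ and $\sum_jQ_j\zeta(z_j)\ge m_1-\eta/4$. At $z=Z$, these two statistics converge to $e$ and $m_1$ by the law of large numbers. Hence $\mathbb P(Z\in\mathcal T_k)\to1$.

Choose $N$ with $M\sqrt{3/N}\le\eta/4$. Call $j$ heavy if $p_j>N/k$. There are at most $k/N$ heavy indices, so on $\mathcal T_k$ their total $Q$-mass is at most $\sqrt{3/N}$. Set $g_j=0$ for heavy $j$ and $g_j=\zeta(Z_j)$ otherwise. On $\mathcal T_k$, we then have $\sum_jQ_jg_j\ge m_1-\eta/2$.

The sum $\sum_jp_je^{g_j}$ has mean at most $m_2$. Its terms are independent, and their squared ranges total at most $e^{2M}N/k$. By Hoeffding's inequality, it exceeds $m_2+\eta/4$ with probability at most $e^{-c_\eta k}$. On $\mathcal T_k$ and outside this event, the variational inequality for relative entropy gives

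$$D_{\rm KL}(Q\|p)\ge\sum_jQ_jg_j-\log\sum_jp_je^{g_j}\ge1/2-\eta.\qquad∎$$

**Completion of the proof.** By Lemma A1(b), we may assume finite channels, at an added regret of $1/k$. Fix $\eta\in(0,1/2)$ and take $\Lambda=c_\eta k/2$. Since $n=o(dk)$, we have $\Lambda\tau^2\to\infty$. Lemma A4 gives $\omega\le2/\log(1/\varepsilon)+e^{-\Lambda\varepsilon^2\tau^2/4}$ for every $\varepsilon\in(0,1)$, so $\omega\to0$. Lemma A6 then yields $\mathbb P(X\in E_R)\le\delta+o(1)$.

Outside $E_p$ we have $K_p\le e^\Lambda\mathbb E_XK_p$, and $\sum_p\mathbb E_XK_p=1$. Applying Lemma A7 to $Z=X\theta$ for each output $p$ gives

$$\mathbb P\big(D_{\rm KL}(q_\theta(X)\|R)<1/2-\eta\big)\le\mathbb P(X\in E_R)+\mathbb P(Z\notin\mathcal T_k)+e^{\Lambda-c_\eta k}\le\delta+o(1).$$

The prior average of $\bar U_\theta$ is therefore at least $(1/2-\eta)(1-\delta-o(1))$. Letting $\eta\downarrow0$ proves (6). ∎
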